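# Nearly Smallest Linear and Semidefinite Formulations for the Graph Edit Distance between a Fixed Pattern and Any Host Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The orientation-based integer program (FORI) computes the graph edit distance (GED) between a small pattern and a large host graph, but its LP relaxation is not exact. We ask how large an exact relaxation has to be. For a fixed pattern $H$ with $k$ nodes, we answer this on every individual host $G$, up to logarithmic factors. The answer is the least number $\tau$ of partial node maps from which every match can be assembled along some tree decomposition, which may depend on the match. It can be computed within a constant factor in polynomial time.

We give a linear program of size $O(\tau\log|V_G|)$ that projects onto the integer hull of (FORI). Conversely, consider any relaxation whose constraints depend on the two graphs but not on their labels. Suppose that it is exact, or merely always reaches the smaller of the GED and the label-counting bound plus a fixed $\varepsilon>0$. Then its size plus the size of $G$ is $\Omega(\tau)$ if it is linear, and $\Omega(\tau/\log^k\tau)$ if it is semidefinite. It follows that the optimal size exponent on hosts with $m$ nodes and edges is the largest entropic width of a connected subgraph of $H$. All constants depend on $H$ and $\varepsilon$.

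## 1 INTRODUCTION

Integer linear programming is one of the most successful approaches to the exact GED. Lerouge et al. [19] introduced the models (F1) and (F2). D'Ascenzo, Meffert, Mutzel and Rossi [9] ordered these and further models by the strength of their LP relaxations, with their model (FORI) on top. They used it to compare small patterns with hosts of up to 19,717 nodes, and they proposed studying its polyhedral structure to find stronger models. Its LP bound has since been used to filter graph databases [10].

A hierarchy of particular models does not say what strength is possible at a given size. For a fixed pattern, listing all node maps gives an exact formulation of polynomial size, so the question is which size is necessary. A worst-case answer is of limited use, since the hosts in [9] are sparse and far from worst-case. We determine the necessary size for each host separately.

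Dynamic programming along a tree decomposition gives exact linear programs [16]. Lower bounds in terms of treewidth are known for suitably chosen 0/1 sets [11] and for correlation polytopes [2]. Chan et al. [8] and Lee, Raghavendra and Steurer [18] compare general linear and semidefinite relaxations with the Sherali–Adams and sum-of-squares hierarchies. Kothari and Lin [17] recently strengthened the semidefinite comparison. These lifting theorems use matrices in which all tuples of indices are available, which corresponds to a complete host.

On sparse hosts a single tree decomposition is not enough: different matches should use different ones. This idea underlies submodular width [20] and its entropic counterpart [1]. Fan, Koutris and Zhao [12] show that entropic width governs the worst-case size of tropical circuits for join queries. Berkholz and Vinall-Smeeth [5] prove worst-case lower bounds for factorised representations. These results concern circuits and specially constructed databases. Ours concern arbitrary linear and semidefinite programs on a given host.

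**Our contribution.** Fix a pattern $H$ with $k$ nodes. Let $G$ have $n$ nodes, and put $\|G\|=|V_G|+|E_G|$.

- We define the *table number* $\tau=\tau(G,H)$ and compute it within a constant factor in polynomial time (Lemma 3.1).
- We extend (FORI) to a formulation (FTAB) of size $O(\tau\log n)$ whose LP relaxation is exact for all edit costs (Theorem 4.1).
- We show that, on every host, no label-independent relaxation is substantially smaller. An exact one of size $r$ satisfies $\tau=O(r+\|G\|)$ if it is linear, and $\tau=O(r\log^k(2r)+\|G\|)$ if it is semidefinite. The same holds if it only gains a fixed $\varepsilon$ over label counting whenever label counting is not tight (Theorem 6.2).
- We derive the worst-case size exponent in terms of $\|G\|$, and exact formulations of size $O(n\log n)$ on planar hosts. For a fixed connected join query, we determine the linear extension complexity of its answers on every database, up to a constant factor and an additive term linear in the input size (Section 7).

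The main difficulty is that a given host may make an arbitrary family of node sets of $H$ cheap to tabulate. Treewidth says nothing about such a family. In Section 5 we show that every family that carries no tree decomposition is fooled by some constraint system, even when sums of squares are allowed.

## 2 PRELIMINARIES

Graphs are simple and undirected. We assume that $H$ has an edge and that $n\ge k$. Hidden constants depend on $H$, and on $\varepsilon$ where it occurs, but not on $G$.

A *node map* is an injective partial map from $V_H$ to $V_G$. It induces an edit path that substitutes the mapped nodes and edges, and deletes or inserts everything else. As in [9], the GED is the least cost of such a path.

A *match* is a pair $(Q,\varphi)$, where $Q$ is a subgraph of $H$ and $\varphi:V_Q\to V_G$ is injective and sends edges to edges. We also call $\varphi$ an *embedding* of $Q$. The model (FORI) has a variable $x$ for each assignment of a node to a node, and a variable $z$ for each oriented assignment of an edge to an edge. Its integer solutions are exactly the incidence vectors of matches. We write $P(G,H)$ for their convex hull.

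A *tree decomposition* of $Q$ is a tree of node sets, called *bags*. Every edge lies in a bag, and the bags containing any given node form a nonempty subtree. We may assume that no bag is repeated, so $Q$ has only finitely many tree decompositions.

We use the Efron–Stein decomposition [23, Ch. 8]. A function $f$ of independent variables $\xi_i$ is the sum of the pairwise orthogonal functions
$$f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[f\mid\xi_{S'}].$$
If $f$ depends only on $\xi_U$, then $f_S=0$ for $S\not\subseteq U$.

### 2.1 Relaxations and their size

We use the general model of Braun, Pokutta and Zink [6]. A *semidefinite relaxation of size $r$* for $(G,H)$ consists of:

- a set $\mathcal P=\{y: A(y)\succeq0\}$, where $A$ is an affine map from an affine space to the symmetric $r\times r$ matrices;
- a point $y_\varphi\in\mathcal P$ for every node map $\varphi$;
- for each choice of labels and costs, an affine objective whose value at $y_\varphi$ is the cost of $\varphi$.

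The relaxation is *linear* if $A(y)$ is diagonal, so that $\mathcal P$ is given by $r$ inequalities and any number of equations. Its *value* $\nu$ is the infimum of the objective over $\mathcal P$. The set $\mathcal P$ and the points $y_\varphi$ may depend arbitrarily on the unlabeled graphs, but labels and costs enter only through the objective. The LP relaxations of all models compared in [9] have this form.

The following standard fact underlies the factorization theorems of [24, 13].

**Lemma 2.1.** *If an affine function $f$ is nonnegative on $\mathcal P$, then $f(y)=\operatorname{tr}(A(y)B)+\lambda$ on $\mathcal P$ for some $B\succeq0$ and $\lambda\ge0$. In the linear case $B$ can be taken diagonal.*

*Proof.* Restrict $y$ to the affine hull of $\mathcal P$, and compress $A$ to the range of $A(y_0)$ for a relative interior point $y_0$. Slater's condition then holds, and conic duality gives $B$ and $\lambda$. In the linear case only the diagonal of $B$ matters. □

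## 3 TABLES OF PARTIAL NODE MAPS

A *table* $\mathcal T$ is a set of partial maps from $V_H$ to $V_G$. It *serves* a match $(Q,\varphi)$ if $Q$ has a tree decomposition such that $\varphi|_B\in\mathcal T$ for every bag $B$. The *table number* $\tau(G,H)$ is the least size of a table that serves all matches. Each node and each edge of $G$ needs its own entry, so $\tau\ge\|G\|$.

A family $\mathcal B$ of subsets of $V_Q$ is *deficient* if it is closed under taking subsets and contains every edge of $Q$, but no tree decomposition of $Q$ has all its bags in $\mathcal B$. A set $\Phi$ of embeddings of $Q$ is *$\mathcal B$-scattered* if, for every $U\subseteq V_Q$ outside $\mathcal B$, the restrictions $\varphi|_U$ with $\varphi\in\Phi$ are pairwise distinct.

The next proof adapts a greedy argument used for disjunctive Datalog rules in [1].

**Lemma 3.1.** *A table of size $O(\tau)$ that serves all matches can be computed in time $n^{O(k)}$. Moreover, either $\tau=O(\|G\|)$, or there are a connected subgraph $Q\subseteq H$ with at least one edge, a deficient family $\mathcal B$ for $Q$, and a $\mathcal B$-scattered set $\Phi$ with $\tau=O(\|G\|+|\Phi|)$.*

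*Proof.* Start with the empty map and the $O(\|G\|)$ maps that index the variables $x$ and $z$ of (FORI). Go through all matches $(Q,\varphi)$ with $Q$ connected. If the current table does not serve the match, record it together with its *type* $(Q,\mathcal B)$, where $\mathcal B=\{U\subseteq V_Q:\varphi|_U\in\mathcal T\}$. Then add all restrictions of $\varphi$ to $\mathcal T$.

The final table serves all matches, since tree decompositions of components can be joined. The table is always closed under restriction, so every recorded family $\mathcal B$ is deficient. If nothing is recorded, then $|\mathcal T|=O(\|G\|)$.

Otherwise let $\Phi$ be the set of recorded embeddings of a most frequent type $(Q,\mathcal B)$. There are $O(1)$ types, so $\tau\le|\mathcal T|=O(\|G\|+|\Phi|)$. For $U\notin\mathcal B$, the restriction $\varphi|_U$ was new when $\varphi$ was recorded. Hence $\Phi$ is scattered.

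Finally, any table serving $\Phi$ contains, for each $\varphi\in\Phi$, a restriction of $\varphi$ to a set outside $\mathcal B$. These entries are distinct, so $|\Phi|\le\tau$ and $|\mathcal T|=O(\tau)$. □

## 4 A NEW ILP FORMULATION BASED ON TABLES

The formulation combines tree decompositions [16], disjunctive programming [4] and color-coding [3].

Given a coloring $\chi:V_G\to V_H$, call a partial map $t$ *colorful* if $\chi(t(v))=v$ on its domain. Colorful maps are injective. One can construct in polynomial time $O(\log n)$ colorings such that every node map is colorful for one of them: compose a perfect hash family [21] with all permutations of $V_H$.

Let $\mathcal T$ be the table of Lemma 3.1. A *case* $c$ consists of one of these colorings, a subgraph $Q$, and a tree decomposition of $Q$. For a bag $B$ of $c$, let $\mathcal T_{c,B}$ contain the colorful entries with domain $B$ that send all edges of $Q[B]$ to edges of $G$. The constraints of (FTAB) are
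$$\sum_c\lambda_c=1,\qquad \sum_{t\in\mathcal T_{c,B}}y_{c,t}=\lambda_c\quad\text{for all $c$ and all bags $B$ of $c$},$$
$$\sum_{t\in\mathcal T_{c,B},\ t|_{B\cap B'}=s}y_{c,t}\;=\sum_{t\in\mathcal T_{c,B'},\ t|_{B\cap B'}=s}y_{c,t}$$
for all adjacent bags $B,B'$ of $c$ and all maps $s$ on $B\cap B'$. The variables are binary, and the LP relaxation only requires $\lambda,y\ge0$.

In each case, fix for every node and edge of $Q$ one bag containing it. Define each variable $x$ or $z$ of (FORI) as the sum, over all cases, of the $y_{c,t}$ on the chosen bag that make the corresponding assignment. The objective is that of (FORI).

**Theorem 4.1.** *For fixed $H$, (FTAB) can be constructed in polynomial time and has $O(\tau\log n)$ variables and nonzero coefficients. Its LP relaxation projects onto $P(G,H)$.*

*Proof.* There are $O(\log n)$ cases, and each variable $y_{c,t}$ occurs in $O(1)$ equations. Every match is served by $\mathcal T$ and is colorful for some coloring, so it gives a binary solution.

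Conversely, take a fractional solution and a case with $\lambda_c>0$. The numbers $y_{c,t}/\lambda_c$ form a distribution on each bag, and these distributions agree on the intersections of adjacent bags. Sampling bag by bag along the tree gives a random map on $V_Q$ with these marginals. This map is colorful and preserves all edges of $Q$, so it is an embedding. Hence $(x,z)$ is a convex combination of matches. □

## 5 HARD CONSTRAINT SYSTEMS FOR DEFICIENT FAMILIES

In this section $Q=(V,E)$ is connected, $E\ne\emptyset$, $|V|\le k$, and $\mathcal B$ is deficient.

A *constraint system* on $Q$ has a finite nonempty domain $\Omega_v$ for each node and a relation $R_e\subseteq\Omega_u\times\Omega_v$ for each edge $e=uv$. Put $\Omega_U=\prod_{v\in U}\Omega_v$ and $\Omega=\Omega_V$. Let $\operatorname{viol}(\omega)$ be the number of edges violated by $\omega\in\Omega$. The system is *unsatisfiable* if $\operatorname{viol}\ge1$ everywhere.

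### 5.1 Fooling local distributions

A *pseudo-solution* is a family of rational probability distributions $p_U$ on $\Omega_U$, for $U\in\mathcal B$. The family must be consistent under taking marginals, and $p_e$ must be supported on $R_e$ for each edge $e$.

Related results are known for consistency of relations [25, 14], and for distributions when $\mathcal B$ consists of all sets of bounded size [7]. The usual parity constraints do not suffice for general $\mathcal B$. On the cycle $12345$, the sets $123,134,125,245,124$ generate a deficient family, yet they refute 2-colorability. We therefore attach a separate parity gadget to each unwanted configuration, an idea borrowed from Hodkinson and Otto [15].

**Lemma 5.1.** *Some unsatisfiable constraint system on $Q$ has a pseudo-solution.*

*Proof.* For $C\subseteq V$, let $N(C)$ be the set of neighbors of $C$ outside $C$. A *block* is a nonempty connected set $C$ with $N(C)\in\mathcal B$. A block is *easy* if $Q[C\cup N(C)]$ has a tree decomposition with all bags in $\mathcal B$ and one bag containing $N(C)$. Otherwise it is *hard*. The block $V$ is hard, and we have:

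(∗) If $C$ is hard, $w\in C$ and $N(C)\cup\{w\}\in\mathcal B$, then some component of $Q[C\setminus\{w\}]$ is a hard block.

Indeed, the neighborhood of each component lies in $N(C)\cup\{w\}$. If all components were easy, attaching their decompositions to this bag would show that $C$ is easy.

Given a system with a pseudo-solution, an *escape* at $C$ is an assignment $\alpha$ to $C\cup N(C)$ that satisfies all edges meeting $C$ and has $p_{N(C)}(\alpha_{N(C)})>0$. Start with one-element domains and no violated edge. We process the hard blocks $C\neq V$ in order of increasing size and remove their escapes. Note that $N(C)\neq\emptyset$ for these blocks.

Suppose that smaller hard blocks have no escape, and let $\alpha$ be an escape at $C$. By (∗),
$$p_{N(C)\cup\{w\}}(\alpha_{N(C)\cup\{w\}})=0\quad\text{whenever } w\in C \text{ and } N(C)\cup\{w\}\in\mathcal B. \tag{1}$$
Otherwise $\alpha$ would restrict to an escape at a smaller hard block.

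*New values and constraints.* A new value of $v$ consists of an old value $\omega_v$ and one *tag* for each escape $\alpha$ at $C$ with $v\in C\cup N(C)$ and $\alpha_v=\omega_v$. The tag is a bit if $v\in N(C)$, and an even-weight vector in $\mathbb F_2^{N(C)}$ if $v\in C$. Keep the old constraints. On each edge meeting $C$, add the following for every $\alpha$ for which both ends carry a tag:

- if both ends lie in $C$, their vectors are equal;
- if one end is $u\in N(C)$, its bit equals coordinate $u$ of the vector at the other end.

*New distributions.* For $U\in\mathcal B$, draw old values from $p_U$. Then treat the escapes $\alpha$ independently. Let $S\subseteq U$ be the set of nodes that need a tag for $\alpha$.

- If $N(C)\subseteq S$, then $S=N(C)$ by (1). Assign uniformly random bits of odd total weight.
- Otherwise draw a uniformly random even-weight vector. Give it to all nodes of $S\cap C$, and give its coordinates to the nodes of $S\cap N(C)$.

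The odd and even distributions have the same marginals on proper subsets of $N(C)$, so the new family is consistent. It satisfies the new edge constraints, since in the first case no node of $U\cap C$ has a tag for $\alpha$.

A new escape at $C$ would project to an old escape $\alpha$, and its $\alpha$-bits on $N(C)$ would have odd weight. But $C$ is connected and every node of $N(C)$ has a neighbor in $C$. The constraints therefore force these bits to form an even-weight vector, a contradiction. Blocks processed earlier still have no escape, again by projection.

At the end, delete all values of probability zero. Suppose that a satisfying assignment remains. Applying (∗) to $V$ and any node $w$ gives a hard block $C$ with $N(C)=\{w\}$, and the assignment restricts to an escape at $C$. Hence the system is unsatisfiable. □

### 5.2 Fooling sums of squares

For given domains, let $\Sigma_{\mathcal B}$ be the cone of sums of squares of functions $\sum_{U\in\mathcal B}f_U$, where $f_U$ depends only on the values on $U$. This cone is closed, because it is generated by the compact set of such squares with mean one.

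Squaring multiplies functions on different members of $\mathcal B$, so a pseudo-solution alone does not exclude a sum-of-squares certificate. We change the system so that these products carry almost no joint information.

**Theorem 5.2.** *For every $\varepsilon>0$ there is an unsatisfiable constraint system on $Q$ with $\operatorname{viol}-\varepsilon\notin\Sigma_{\mathcal B}$.*

*Proof.* Start from the system $(\Omega_v,R_e)$ and the pseudo-solution $(p_U)$ of Lemma 5.1.

*Step 1: extrapolating from nonnegative histograms.* A *histogram* is a function $h:\Omega\to\mathbb Z$. Write $h_U$ for its marginal on $U$ and $|h|$ for the sum of its values. Define the signed measure
$$p(\omega)=\frac1{|\Omega|}\sum_{T\in\mathcal B}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\,|\Omega_S|\,p_S(\omega_S).$$
Its marginal on $U\in\mathcal B$ is $p_U$. Indeed, the terms with $T\not\subseteq U$ vanish by consistency, and Möbius inversion applies to the rest.

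Enumerate the pairs in $\mathcal B\times\mathcal B$ as $(U_i,U_i')$ for $i=1,\dots,I$. For each $i$, gluing $p_{U_i}$ and $p_{U_i'}$ along their common marginal, and fixing the other coordinates arbitrarily, gives a true rational distribution on $\Omega$ with these two marginals. Multiply $p$ and these distributions by a common denominator $\ell$. This gives histograms $b_0$ and $b_1,\dots,b_I\ge0$, all of total $\ell$.

Let $\beta$ be the constant histogram with value $I\max_\omega|b_0(\omega)|$. Choose $N$ so that $M:=|\beta|+N\ell>|E|\,|\beta|$. For nonnegative integer vectors $s=(s_0,\dots,s_I)$ with sum $N$, put
$$h^s=\beta+\sum_{i=0}^I s_ib_i .$$
Every $h^s$ has total $M$ and nonnegative marginals on $\mathcal B$. If $s_0<I$, then $h^s\ge0$. Let $s^*=(N,0,\dots,0)$.

Call a function $u(s)$ *pairwise* if it is a sum of $I$ terms, the $i$-th depending only on $(h^s_{U_i},h^s_{U_i'})$. Replacing one copy of $b_0$ by $b_i$ does not change the $i$-th term. So for $s_0\ge I$, with $e_i$ the unit vectors,
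$$\sum_{J\subseteq[I]}(-1)^{|J|}\,u\Big(s+\sum_{i\in J}(e_i-e_0)\Big)=0 .$$
All terms with $J\neq\emptyset$ have smaller $s_0$. Induction on $s_0$ gives
$$|u(s^*)|\le2^{IN}\max_{s_0<I}|u(s)|\qquad\text{for every pairwise }u. \tag{2}$$

*Step 2: the new system.* Let $L$ be a large integer. A value $\xi_v$ of node $v$ consists of a *pointer* $a_v\in[L]$ and a function
$$Y_v:\{t\in[L]^V:t_v=a_v\}\to\Omega_v^M .$$
Thus $v$ holds one slice of an array. An edge $e=uv$ is violated if, for some $t$ with $t_u=a_u$ and $t_v=a_v$, at least $M/|E|$ of the $M$ pairs $(Y_u(t)_j,Y_v(t)_j)$ lie outside $R_e$.

This system is unsatisfiable. The cell $t=(a_v)_{v\in V}$ lies in all slices, and each of its $M$ positions violates some old edge. From now on, $\operatorname{viol}$ refers to the new system.

For a histogram $h\ge0$ of total $M$, define a distribution $\mu_h$ on assignments. Choose independent uniform pointers. Independently for each $t$, choose a uniformly random sequence $Z(t)\in\Omega^M$ with histogram $h$. Let $Y_v(t)$ be the $v$-component of $Z(t)$.

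The law of $\xi_U$ depends only on $h_U$. For $U\in\mathcal B$, the same recipe therefore defines this law for every $h^s$, even if $h^s$ has negative entries.

Let $c(h)$ be the number of edges $e$ for which $h_e$ has mass at least $M/|E|$ outside $R_e$. Under $\mu_h$ we always have $\operatorname{viol}=c(h)$. The function $c(h^s)$ is pairwise. Moreover $c(h^{s^*})=0$, since only $\beta$ contributes mass outside $R_e$.

*Step 3: different slices are almost independent.* Let $h\ge0$, and let $P_U$ be conditional expectation given $\xi_U$ under $\mu_h$. We claim that, in the $L^2$ operator norm,
$$\|P_UP_{U'}-P_{U\cap U'}\|\le\sqrt{k/L}\qquad\text{for all }U,U'\subseteq V. \tag{3}$$

Put $T=U\cap U'$ and condition on $\xi_T$. The pointers $a$ on $U\setminus T$, the pointers $a'$ on $U'\setminus T$, and all the $Z(t)$ are then still independent. Let $f(\xi_U)$ and $f'(\xi_{U'})$ have conditional mean zero. For fixed pointers, take their Efron–Stein decompositions $\sum_Sf_{a,S}$ and $\sum_Sf'_{a',S}$ in the variables $Z(t)$.

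The terms with $S=\emptyset$ contribute zero to $\mathbb E[ff']$, because $a$ and $a'$ are independent. Next, $f'_{a',S}$ vanishes unless $S$ lies in the union of the slices selected by $a'$. For a fixed $S\ne\emptyset$, this has probability at most $k/L$. Cauchy–Schwarz gives
$$|\mathbb E[ff']|\le\Big(\frac kL\,\mathbb E_a\sum_{S\ne\emptyset}\|f_{a,S}\|^2\Big)^{1/2}\|f'\|\le\sqrt{k/L}\,\|f\|\,\|f'\| .$$
Averaging over $\xi_T$ proves (3), since $P_UP_{U'}-P_T=(P_U-P_T)(P_{U'}-P_T)$.

*Step 4: the contradiction.* Suppose that $\operatorname{viol}-\varepsilon=\|F\|^2$ for a vector-valued function $F=\sum_{U\in\mathcal B}f_U$. We may take the $f_U$ to be the Efron–Stein components of $F$ under the uniform measure. Then $\|f_U\|\le2^k\sqrt{|E|}$ pointwise, independently of $L$.

Put $\Pi_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}P_S$. For $T\subseteq U\in\mathcal B$, let $w_{T,U}$ be the vector indexed by the values $\xi_T$, with entries
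$$\sqrt{\mu_h(\xi_T)}\;(\Pi_Tf_U)(\xi_T).$$
It is determined by the law of $\xi_U$, and hence by $h_U$. Therefore
$$q(h)=\sum_{T\in\mathcal B}\Big\|\sum_{U\in\mathcal B,\ U\supseteq T}w_{T,U}\Big\|^2$$
is defined and nonnegative for every $h=h^s$. Expanding the squares shows that it is pairwise.

Now let $h\ge0$. The operators $\Pi_T$ are self-adjoint and satisfy $\sum_{T\subseteq W}\Pi_T=P_W$. Expanding $\Pi_T^2$ and using (3) gives $\Pi_T^2=\Pi_T+O(L^{-1/2})$. With inner products taken in $L^2(\mu_h)$,
$$\begin{aligned}q(h)&=\sum_{U,U'\in\mathcal B}\ \sum_{T\subseteq U\cap U'}\langle\Pi_Tf_U,\Pi_Tf_{U'}\rangle\\&=\sum_{U,U'\in\mathcal B}\langle f_U,P_{U\cap U'}f_{U'}\rangle+O(L^{-1/2})\\&=\sum_{U,U'\in\mathcal B}\langle f_U,f_{U'}\rangle+O(L^{-1/2})\;=\;c(h)-\varepsilon+O(L^{-1/2}).\end{aligned}$$
The hidden constants depend only on $k$.

The pairwise function $u(s)=q(h^s)-c(h^s)+\varepsilon$ is thus $O(L^{-1/2})$ whenever $s_0<I$, while $u(s^*)\ge\varepsilon$. Since $I$ and $N$ do not depend on $L$, this contradicts (2) for large $L$. □

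## 6 THEORETICAL COMPARISON WITH ALL RELAXATIONS

### 6.1 Lifting along a scattered set

Keep $Q=(V,E)$ and $\mathcal B$ as above. Fix finite domains $D_v$ and a function $g:\prod_vD_v\to[\frac12,b]$ with $g\notin\Sigma_{\mathcal B}$, where $b\ge1$.

Given a coloring $\chi:V_G\to V$, let $\xi=(\xi_i)_{i\in V_G}$ be uniform in $\prod_iD_{\chi(i)}$. For a colorful embedding $\varphi$, put $\xi_\varphi=(\xi_{\varphi(v)})_{v\in V}$.

The next lemma follows the strategy of [8, 18]: bound an entropy, approximate by functions of low degree, and restrict to one row. A noise operator is also used in [17]. Here the rows form an arbitrary scattered set.

**Lemma 6.1.** *Let $\Phi$ be a $\mathcal B$-scattered set of colorful embeddings of $Q$. Suppose that*
$$g(\xi_\varphi)=\sum_j\operatorname{tr}\big(A_j(\varphi)B_j(\xi)\big)\qquad\text{for all }\varphi\in\Phi\text{ and all }\xi,$$
*with positive semidefinite factors. If there are $r$ terms of order $1$, then $|\Phi|\le Cr$. If there is one term of order $r$, then $|\Phi|\le Cr\log^k(2r)$. The constant $C$ depends only on $k$, $\mathcal B$, $b$ and $g$.*

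*Proof.* For a matrix-valued function $X$, write $\|X\|^2=\mathbb E_\xi\|X(\xi)\|_F^2$.

*Normalization.* Let $\varphi$ be uniform in $\Phi$. Compress the $j$-th term to the range of $\mathbb E_\varphi A_j(\varphi)$, and apply a congruence so that $\mathbb E_\varphi A_j(\varphi)=\mathrm{Id}$. Then compress it to the range of $\sigma_j=\mathbb E_\xi B_j(\xi)$, and discard empty terms. Now $\sigma_j\succ0$. Let $r_j$ be its order, and put
$$\gamma_j=\operatorname{tr}\sigma_j,\qquad\kappa_j=\max_\varphi\operatorname{tr}(A_j(\varphi)\sigma_j),\qquad\theta_j=1+\frac{\mathbb E\operatorname{tr}(B_j\ln B_j)-\operatorname{tr}(\sigma_j\ln\sigma_j)}{\gamma_j}\ge1 .$$
We have $\sum_j\operatorname{tr}B_j(\xi)=\mathbb E_\varphi g(\xi_\varphi)\in[\frac12,b]$, so also $\sum_j\gamma_j\in[\frac12,b]$. Moreover $\kappa_j\le b$ and $A_j(\varphi)\preceq\kappa_j\sigma_j^{-1}$.

Put $W=\sum_j\kappa_jr_j\theta_j^k$.

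- For a single term, the eigenvalues of $B_1$ are at most $b$, and $\operatorname{tr}(\sigma_1\ln\sigma_1)\ge\gamma_1\ln(\gamma_1/r)$. Hence $\theta_1\le1+\ln(2br)$ and $W=O(r\log^k(2r))$.
- For a scalar term, write $\max_\xi B_j(\xi)=e^{t}\sigma_j$. Then $\theta_j\le1+t$ and $\kappa_j\le be^{-t}$. Each term contributes $O(1)$, so $W=O(r)$.

It remains to prove $|\Phi|=O(W)$.

*Smoothing.* For $s>0$, let $B_j^s(\xi)$ be the mean of $B_j$ after resampling each coordinate of $\xi$ independently with probability $1-e^{-s}$. This matrix is positive definite. Put $R^s_j=(B_j^s)^{1/2}$. Let $\xi^i$ denote $\xi$ with coordinate $i$ resampled, and define
$$\operatorname{Inf}(R)=\sum_S|S|\,\|R_S\|^2=\frac12\sum_i\mathbb E\|R(\xi)-R(\xi^i)\|_F^2 .$$

For positive definite $X$ and $Y$, we have the Stroock–Varopoulos inequality
$$\operatorname{tr}[(X-Y)(\ln X-\ln Y)]\ge\|X^{1/2}-Y^{1/2}\|_F^2 .$$
To see it, expand both sides in eigenbases $(u_l)$ of $X$ and $(v_m)$ of $Y$. Both become sums with weights $\langle u_l,v_m\rangle^2$, and $(x-y)(\ln x-\ln y)\ge(\sqrt x-\sqrt y)^2$ applies termwise. Consequently,
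$$-\frac{d}{ds}\mathbb E\operatorname{tr}(B_j^s\ln B_j^s)=\frac12\sum_i\mathbb E\operatorname{tr}\big[(B_j^s(\xi)-B_j^s(\xi^i))(\ln B_j^s(\xi)-\ln B_j^s(\xi^i))\big]\ge\operatorname{Inf}(R_j^s).$$
As $B_j^s\to\sigma_j$ for $s\to\infty$, integration gives $\int_0^\infty\operatorname{Inf}(R_j^s)\,ds\le\gamma_j\theta_j$.

Fix $\eta\in(0,1)$. For some $s\in(0,\eta]$ we then have $\sum_j\operatorname{Inf}(R_j^s)/\theta_j\le b/\eta$. Write $R_j=R_j^s$ and $d_j=\theta_j/\eta^2$. It follows that
$$\sum_j\sum_{|S|>d_j}\|R_{j,S}\|^2\le b\eta. \tag{4}$$

*Choosing an embedding.* Define
$$\operatorname{err}(\varphi)=\sum_j\ \sum_{S:\ \varphi^{-1}(S)\notin\mathcal B}\|A_j(\varphi)^{1/2}R_{j,S}\|^2 .$$
By (4) and $\mathbb E_\varphi A_j(\varphi)=\mathrm{Id}$, the terms with $|S|>d_j$ contribute at most $b\eta$ on average over $\varphi$.

Now fix $S$. An embedding $\varphi\in\Phi$ with $\varphi^{-1}(S)\notin\mathcal B$ is determined by the set $S\cap\varphi(V)$, because $\Phi$ is colorful and scattered. So there are at most $(|S|+1)^k$ such embeddings. Summed over all $\varphi$, the terms with $|S|\le d_j$ therefore contribute at most
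$$\sum_j\kappa_j(d_j+1)^k\sum_S\|\sigma_j^{-1/2}R_{j,S}\|^2=\sum_j\kappa_j(d_j+1)^kr_j\le(2/\eta^2)^kW .$$
The equality uses $\mathbb E R_j^2=\sigma_j$. If $|\Phi|\ge(2/\eta^2)^kW/\eta$, then some $\varphi$ has $\operatorname{err}(\varphi)\le(b+1)\eta$.

*Approximating $g$.* For this $\varphi$, let $X$ be the tuple of matrices $A_j(\varphi)^{1/2}R_j$. Let $\tilde X$ keep only the components with $\varphi^{-1}(S)\in\mathcal B$. By orthogonality,
$$\|X-\tilde X\|^2=\operatorname{err}(\varphi),\qquad\|\tilde X\|^2\le\|X\|^2\le b .$$
The function $\|X(\xi)\|_F^2$ is the smoothed version of $g(\xi_\varphi)$, so the two differ by at most $kb\eta$.

For fixed values of $\xi$ outside $\varphi(V)$, the function $\|\tilde X(\xi)\|_F^2$ of $\xi_\varphi$ lies in $\Sigma_{\mathcal B}$. Its average $\tilde g$ over those values also lies in $\Sigma_{\mathcal B}$. By Cauchy–Schwarz,
$$\mathbb E|g-\tilde g|\le kb\eta+2\sqrt{b(b+1)\eta}.$$
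The cone $\Sigma_{\mathcal B}$ is closed and does not contain $g$, so this is impossible for a sufficiently small constant $\eta$. For that $\eta$ we get $|\Phi|<(2/\eta^2)^kW/\eta$. □

### 6.2 The lower bound

One simple cost function suffices. Insertions and deletions cost $1$. A substitution costs $0$ if the labels agree and $2$ otherwise.

The *label-counting bound* $\mathrm{LS}\le\mathrm{GED}$ is the $\ell_1$-distance between the label histograms of $G$ and $H$, with nodes and edges counted separately. It ignores the structure of the graphs. Call a relaxation *$\varepsilon$-informative* if, under these costs,
$$\nu\ge\min\{\mathrm{GED},\ \mathrm{LS}+\varepsilon\}\qquad\text{for every labeling of $G$ and $H$.}$$
Every exact relaxation has this property.

**Theorem 6.2.** *For every pattern $H$ with $k$ nodes and every $\varepsilon\in(0,1]$ there is a constant $C$ such that the following holds for every host $G$. An $\varepsilon$-informative relaxation of size $r\geq1$, in the sense of Section 2.1, satisfies*
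$$\tau(G,H)\le C\,(r+\|G\|)\qquad\text{if it is linear},$$
$$\tau(G,H)\le C\,\big(r\log^k(2r)+\|G\|\big)\qquad\text{if it is semidefinite}.$$

*Proof.* By Lemma 3.1, it suffices to bound the size of a $\mathcal B$-scattered set $\Phi$ of embeddings of a connected subgraph $Q=(V,E)$, where $\mathcal B$ is deficient. A random coloring $\chi:V_G\to V$ makes each embedding colorful with probability at least $k^{-k}$. So we may assume that all of $\Phi$ is colorful.

Take the system of Theorem 5.2 for $\varepsilon/2$, with domains $D_v$. Put $g=\operatorname{viol}-\varepsilon/2$, which takes values in $[\frac12,|E|]$. There are finitely many pairs $(Q,\mathcal B)$, so constants that depend on $g$ are bounded in terms of $H$ and $\varepsilon$.

Each $\xi\in\prod_iD_{\chi(i)}$ defines a labeling:

- every node and edge of $H$ is labeled by its own name;
- node $i$ of $G$ is labeled $\chi(i)$;
- edge $ij$ of $G$ is labeled $\chi(i)\chi(j)$ if this is an edge of $Q$ whose constraint $(\xi_i,\xi_j)$ satisfies, and by a new symbol otherwise.

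The cost of a node map is $\|G\|+\|H\|$ minus twice the number of nodes and edges that it maps to equally labeled ones. Only nodes and edges of $Q$ can be mapped in this way. With $K_0=\|G\|+\|H\|-2\|Q\|$, this gives $\mathrm{LS}\ge K_0$.

A node map of cost $K_0$ would give a satisfying assignment, so $\mathrm{GED}\ge K_0+2$. Hence $\nu\ge K_0+\varepsilon$.

On the other hand, $\varphi\in\Phi$ has cost $K_0+2\operatorname{viol}(\xi_\varphi)$. Applying Lemma 2.1 to the objective minus $K_0+\varepsilon$ yields
$$2g(\xi_\varphi)=\operatorname{tr}\big(A(y_\varphi)B_\xi\big)+\lambda_\xi .$$
This is a positive semidefinite factorization of order $r+1$, and it is diagonal in the linear case. Lemma 6.1 completes the proof. □

## 7 CONSEQUENCES

By Theorems 4.1 and 6.2, the size of formulations is now a combinatorial question about $\tau$. For example, if $H$ is a triangle, then $\tau=\Theta(\|G\|+\Delta)$, where $\Delta$ is the number of triangles of $G$. So on every host, an exact semidefinite relaxation must pay for the triangles one by one, up to logarithmic factors and the term $\|G\|$.

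### 7.1 Sparse hosts

The *entropic width* of a connected graph $Q$ with at least one edge is
$$w(Q)=\sup_X\ \frac{\min_{\mathcal D}\max_{B\in\mathcal D}\mathbb H(X_B)}{\max_{e\in E_Q}\mathbb H(X_e)} .$$
Here $X=(X_v)_{v\in V_Q}$ ranges over nonconstant finite random vectors, $\mathcal D$ ranges over tree decompositions, and $\mathbb H$ is entropy in bits. Let $w^*$ be the maximum of $w(Q)$ over such subgraphs $Q\subseteq H$.

**Corollary 7.1.** *Fix $H$ and $\varepsilon\in(0,1]$, and count $\|G\|$ towards the size. In the worst case over hosts with $\|G\|\le m$, the smallest exact linear relaxation and the smallest $\varepsilon$-informative semidefinite relaxation both have size $m^{w^*+o(1)}$.*

*Proof.* We show that $\max_G\tau=m^{w^*+o(1)}$, using the entropy arguments of [1, 12].

For the upper bound, let $X$ be uniform on the set $\Phi$ of Lemma 3.1. Edges have entropy at most $\log_2(2m)$, and every tree decomposition has a bag of entropy $\log_2|\Phi|$. Thus $|\Phi|\le(2m)^{w^*}$. Since $w^*\ge1$, we get $\tau=O(m^{w^*})$.

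For the lower bound, choose $Q$ and a rational distribution $X$ whose ratio is close to $w^*$. Let $\ell$ be a large multiple of its denominator, and let $\Psi$ be the set of length-$\ell$ sequences with empirical distribution $X$. The projection $\Psi_U$ has size $2^{\ell\mathbb H(X_U)-O(\log\ell)}$, and all its fibers have equal size.

Let $G$ have the disjoint union of the sets $\Psi_v$ as nodes, and the sets $\Psi_e$ as edges. Then $\|G\|=O(2^{\ell\max_e\mathbb H(X_e)})$, and every element of $\Psi$ is an embedding of $Q$. Any table serving them all serves a constant fraction through the same tree decomposition. It therefore has $\Omega(|\Psi_B|)$ entries for each bag $B$ of that decomposition. Taking $\ell$ as large as $\|G\|\le m$ allows gives the claim. □

Particular hosts can be far better than this worst case.

**Corollary 7.2.** *Fix $H$ and a proper minor-closed class, such as the planar graphs. For hosts in this class, (FTAB) has size $O(n\log n)$, with a constant that also depends on the class.*

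*Proof.* Every graph in the class has a coloring with $O(1)$ colors in which any $k$ color classes induce a subgraph of treedepth at most $k$ [22]. Fix an elimination forest of depth at most $k$ for each of these subgraphs. Tabulate all partial maps whose image lies on a root-to-node path of one of the forests. There are $O(n)$ such maps.

The image of any match lies in one of the subgraphs. The preimages of the root-to-node paths in its forest form a tree decomposition of the match. Hence $\tau=O(n)$. □

### 7.2 Join queries

Without injectivity, the logarithmic gap for linear programs disappears. Fix a join query with $k$ variables, no projections, and a connected primal graph $Q$. For a database with $N$ tuples and at least one answer, let $J$ be the convex hull of the answers, with one 0/1 coordinate for each pair of an atom and a tuple. Let $\tau$ be the least size of a table of partial assignments that serves all answers through tree decompositions of $Q$.

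**Theorem 7.3.** *On every such database, $J$ has a linear extended formulation with $O(\tau)$ inequalities. Every extended formulation of size $r\ge1$ satisfies $\tau=O(r+N)$ if it is linear, and $\tau=O(r\log^k(2r)+N)$ if it is semidefinite. The constants depend only on the query.*

*Proof.* For the upper bound, use (FTAB) with an optimal table, with only the graph $Q$, and without colorings. Keep the entries that satisfy all atoms inside their bag. Every atom is a clique of $Q$ and so lies in a bag. The proof of Theorem 4.1 therefore applies.

For the lower bound, run the proof of Lemma 3.1 on the answers, starting with all restrictions of the input tuples. Regard the pairs (variable, value) as host nodes, colored by their variable, so that all answers are colorful. Every edge of $Q$ lies in an atom. Hence, for each $\xi$, the value $\operatorname{viol}(\xi_\varphi)$ is a linear function of the incidence vector of $\varphi$, and this function is at least $1$ on $J$. Apply Lemmas 2.1 and 6.1 to $g=\operatorname{viol}-\frac12$, with the system from Theorem 5.2. □

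## 8 CONCLUSION AND FUTURE WORK

The orientation variables of (FORI) tabulate partial maps on single edges. For a fixed pattern, adding the right larger partial maps gives an exact relaxation, and this is nearly the best that can be done on any host. No label-independent linear or semidefinite relaxation saves more than logarithmic factors, even if it only has to gain a fixed amount over label counting.

These results are structural. The constants from Section 5 grow very quickly with the pattern. Our construction of the table enumerates all matches, although the table can then be reused for all labels and costs. The lower bounds do not cover branching, cuts chosen after the labels are known, or margins $\varepsilon$ that shrink with $G$.

It remains open whether the factor $\log n$ for injectivity and the factor $\log^k r$ for semidefinite programs are necessary. A practical question is whether generating table entries on demand improves (FORI) on the benchmark hosts of [9].
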